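# A shared constraint with sections of full Hausdorff dimension on which every continuous game has a pure Nash equilibrium

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how much freedom a shared constraint can leave to the players if it is to guarantee a pure generalized Nash equilibrium for all continuous costs. For $k\ge2$ players with decisions in $[0,1]^d$, we construct a compact constraint whose sections are continuously varying Cantor sets of Hausdorff dimension $d$, and on which every continuous game has a set of pure equilibria of Hausdorff dimension $kd$. We then determine the exact threshold. Among compact constraints with continuously varying sections, the guarantee is compatible with all sections having positive Hausdorff $h$-measure if and only if $h(r)/r^d\to\infty$ as $r\to0$. As an application, we obtain a dictated game that needs no separability assumption on its continuous costs.

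*Key words and phrases.* Generalized Nash equilibrium problem, Dictated game, Shared constraint, Hausdorff measure.

## 1. INTRODUCTION

Existence theorems for the generalized Nash equilibrium problem (GNEP) go back to Debreu [5] and, for a shared constraint, to Rosen [11]. A continuous game need not have a pure equilibrium, so these theorems place further conditions on the costs. The same is true of recent extensions: Blagojević and Schütte [2] assume acyclic best-reply sets, and Jordan and Kamgarpour [9] treat concave games under playerwise concave constraints. Another standard assumption is the presence of a potential (see e.g. [6]).

Chaipunya, Chuensupantharat and Sanguansuttigul [4] introduced the *dictated* GNEP, in which an authority prescribes a graph of feasible moves. They obtained equilibria for reflexive and transitive graphs with suitable compactness properties, provided that the costs have the separable form $\theta^i(x^i)+\eta^i(\mathbf x^{-i})$. Once the constraint is something that an authority chooses, a different question arises. *Can a dictator who knows nothing about the costs except their continuity guarantee an equilibrium, and how many options can be left to the players?* Forbidding every move gives a trivial guarantee. On a finite feasible set, no guarantee is possible once two of the players always have two options (Example 5.1).

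The closest result known to us comes from descriptive set theory. Marks [10, Theorem 1.6] found pairs of Borel equivalence relations with countable classes such that any two Borel sets, each meeting all classes of one relation, must intersect. If the classes are read as the options of two players, this is a guarantee of the desired kind with countably many options. For a single open map with infinite fibers between finite-dimensional metric compacta, in contrast, there are always two disjoint closed sets meeting every fiber [7, Theorem 1.1].

In this paper, we answer the question, in the scale of Hausdorff measures, for compact shared constraints with continuous sections. For any number of players, the dictator can leave everybody a set of options of full Hausdorff dimension and still force a set of equilibria of full Hausdorff dimension (Theorem 3.1 and Corollary 3.1). If all the sets of options have positive Lebesgue measure, some polynomial game has no equilibrium (Theorem 4.2). No Hausdorff measure falls between these two cases (Corollary 4.2).

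Our induction is inspired by the round elimination argument for sinkless orientations of Brandt et al. [3]. To handle more than two players, we use the cylinder intersections of Babai, Nisan and Szegedy [1].

## 2. PRELIMINARIES

Throughout, $k\ge2$, $d\ge1$, $I:=[0,1]^d$, and $\lambda$ is Lebesgue measure on $\mathbb R^d$. For a profile $\mathbf x=(x^1,\dots,x^k)$, we write $(y|\mathbf x^{-j})$ for the profile obtained by replacing $x^j$ with $y$.

A *constraint* is a nonempty compact set $Z\subseteq I^k$. The *sections* of player $j$ are the nonempty sets of the form
$$Z^j(u):=\{y : (y|u)\in Z\}.$$
We use the same notation for subsets of other products. The constraint is *regular* if each map $\mathbf x\mapsto Z^j(\mathbf x^{-j})$ is continuous on $Z$ in the Hausdorff metric. By compactness, this is the same as continuity of $Z^j$ on the corresponding projection of $Z$.

Given continuous costs $c^1,\dots,c^k:I^k\to\mathbb R$, an *equilibrium* is a point $\mathbf x\in Z$ such that
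$$c^j(\mathbf x)=v^j(\mathbf x):=\min\{c^j(y|\mathbf x^{-j}) : y\in Z^j(\mathbf x^{-j})\}\qquad(j=1,\dots,k).$$
We call $Z$ *solvable* if an equilibrium exists for all continuous costs.

A set $S\subseteq Z$ is *$j$-complete* if for every $\mathbf x\in Z$ it contains a point $(y|\mathbf x^{-j})$. If $Z$ is regular, then $v^j$ is continuous on $Z$. In that case the best-reply set $\{\mathbf x\in Z: c^j(\mathbf x)=v^j(\mathbf x)\}$ is closed and $j$-complete, and the equilibria form the intersection of these $k$ sets.

A *gauge* is a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The associated Hausdorff measure is denoted by $\mathcal H^h$. The *density* of a subset $B$ of a finite set $D$ is $|B|/|D|$.

Let $A$ be a finite set. A *line* in $A^n$ is obtained by fixing all coordinates but one. A *cylinder intersection* is a set $\Gamma_1\cap\dots\cap\Gamma_n\subseteq A^n$, where membership in $\Gamma_j$ does not depend on the $j$th coordinate.

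**Lemma 2.1.** *Let $n\ge1$, $\theta>0$, and let $\mathcal P$ be a set with $N\ge1$ elements. If $M=|A|$ is large enough, there is a map $F:A^n\to\mathcal P$ such that, for every $P\in\mathcal P$,*

(i) *$F$ takes the value $P$ at least $M/(2N)$ times on each line,*

(ii) *$|\Gamma\cap F^{-1}(P)|\ge|\Gamma|/N-\theta M^n$ for each cylinder intersection $\Gamma$.*

*Proof.* Choose the values of $F$ independently and uniformly. There are $nM^{n-1}$ lines and at most $2^{nM^{n-1}}$ cylinder intersections. By Hoeffding's inequality [8], a sum of $\ell$ independent indicators falls below its mean by $t$ or more with probability at most $e^{-2t^2/\ell}$. Hence the probability that (i) or (ii) fails is at most
$$NnM^{n-1}e^{-M/(2N^2)}+N2^{nM^{n-1}}e^{-2\theta^2M^n},$$
which tends to $0$ as $M\to\infty$. □

## 3. SOLVABLE CONSTRAINTS WITH LARGE SECTIONS

This section is devoted to the following existence theorem.

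**Theorem 3.1.** *Let $h$ be a gauge with $h(r)/r^d\to\infty$ as $r\to0$. Then there are a Cantor set $C\subseteq I$ and a regular constraint $Z\subseteq C^k$ such that*

(i) *for every $j$ and every $u\in C^{k-1}$, the set $Z^j(u)$ is a Cantor set with $\mathcal H^h(Z^j(u))=\infty$,*

(ii) *if $S_j\subseteq Z$ is closed and $j$-complete for each $j$, then $\mathcal H^{h^k}(S_1\cap\dots\cap S_k)=\infty$.*

*In particular, for all continuous costs, the set of equilibria has infinite $\mathcal H^{h^k}$-measure.*

Decisions will be sequences of digits. At step $m$, the $m$th digits of the opponents of one player jointly name a pattern that her section must follow up to depth $m-2$. Each opponent can cancel this restriction by a suitable choice of digit, so the opponents keep many options. Because of the delay, the proportion of digits guaranteed to survive step $m+1$ is known before the $m$th alphabet is chosen. A large alphabet can then compensate for the loss.

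### 3.1. Words and parameters

For integers $q_m$ to be chosen, put
$$A_m:=\{0,\dots,q_m-1\}^d,\qquad M_m:=|A_m|,\qquad D_m:=A_1\times\dots\times A_m .$$
Here $D_0$ consists of the empty word, and $D_\infty:=\prod_m A_m$. We write $w[s]$ for the truncation of a word $w$ to length $s$, and likewise for tuples of words and for sets. The *children* of a word are its extensions by one digit.

Let $r_0:=1$ and $r_m:=r_{m-1}/(2q_m)$. To a word $(a_1,\dots,a_m)$ we assign the cube $\sum_{s\le m}2r_sa_s+[0,r_m]^d$. The cubes of depth $m$ are disjoint, lie in the cubes of their parents, and have total volume $2^{-md}$. This identifies $D_\infty$ with a Cantor set $C\subseteq I$.

Write $m':=\max\{m-2,0\}$. Let $\mathcal P_m$ be the family of all subsets of $D_{m'}$, and let $N_m:=|\mathcal P_m|$. Put $\eta_0:=1$ and, for $m\ge1$,
$$\eta_m:=\frac{\eta_{m-1}}{4N_m},\qquad \varepsilon_m:=\frac{\eta_m}{k+1},\qquad \beta_m:=\frac{\varepsilon_1\cdots\varepsilon_m}{2^{m+1}},\qquad \kappa_m:=2^{(k-1)|D_{m-1}|^k}.$$
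The numbers $N_m,\varepsilon_m,\kappa_m$, and also $\beta_{m+1}$, depend only on $q_1,\dots,q_{m-1}$. We may therefore choose $q_m$ recursively, so large that $\varepsilon_mM_m\ge2$, that
$$(3\cdot2^{m+1}r)^d\le\frac{\beta_{m+1}}{m+1}\,h(r)\qquad(0<r\le r_m),\tag{3.1}$$
and that Lemma 2.1 provides a map $F_m:A_m^{k-1}\to\mathcal P_m$ for $\theta=1/(2N_m\kappa_m)$.

**Definition 3.1.** A nonempty set $E\subseteq D_m$, where $m\le\infty$, is *thick* if for every integer $1\le s\le m$, each word of $E[s-1]$ has at least $\varepsilon_sM_s$ children in $E[s]$.

A set $E\subseteq C^p$ is *sparse* if there are sets $B_m\subseteq D_m^p$ of density at most $\beta_m$, for $m\ge1$, such that each $x\in E$ satisfies $x[m]\in B_m$ for some $m$.

**Lemma 3.2.** *Let $p\ge1$. Every set $E\subseteq C^p$ with $\mathcal H^{h^p}(E)<\infty$ is sparse. No closed thick subset of $C$ is sparse.*

*Proof.* Take an integer $L>\mathcal H^{h^p}(E)$. Cover $E$ by countably many sets $U_a$ of diameters $0<\delta_a\le r_L$ with $\sum_a h(\delta_a)^p\le L$. Assign to $a$ the index $m>L$ for which $r_m<\delta_a\le r_{m-1}$.

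The depth-$m$ cubes of $I^p$ that meet $U_a$ lie in a cube of side $3\delta_a$. Comparing volumes and using (3.1), their density in $D_m^p$ is at most
$$(3\cdot2^m\delta_a)^{dp}\le(\beta_m/m)^p\,h(\delta_a)^p\le\beta_m h(\delta_a)^p/L .$$
Let $B_m$ consist of these cubes, for all $a$ assigned to $m$. Then $B_m$ has density at most $\beta_m$, so $E$ is sparse.

Now let $E\subseteq C$ be closed and thick. Dividing the mass of each word equally among its children gives a probability measure on $E$. A word of length $m$ has mass at most $1/(\varepsilon_1\cdots\varepsilon_m|D_m|)$, so a set $B_m$ of density at most $\beta_m$ has mass at most $2^{-m-1}$. These masses sum to at most $1/2$, so the sets $B_m$ cannot cover $E$. □

### 3.2. The constraint

The *active player* at step $m\ge1$ is the player $i(m)\equiv m \pmod k$. Define
$$\rho_j(0):=0,\qquad \rho_j(m):=\begin{cases}m'&\text{if } j=i(m),\\ \rho_j(m-1)&\text{otherwise.}\end{cases}$$
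Then $\rho_j(m)\le m'$, and $\rho_j(m)$ is nondecreasing and tends to infinity. It will be the depth up to which the sections of player $j$ no longer change after step $m$.

We construct sets $Z_m\subseteq D_m^k$, starting from $Z_0:=D_0^k$. Once $Z_m$ is defined, and for $u\in D_m^{k-1}$, we call a set $E\subseteq Z_m^j(u)$ *$(j,u)$-admissible* if it is thick and
$$E[\rho_j(m)]=Z_m^j(u)[\rho_j(m)].$$

Suppose that $Z_{m-1}$ is defined, and let $i=i(m)$. A set $P\in\mathcal P_m$ is *legal* for $v\in D_{m-1}^{k-1}$ if $P=E[m']$ for some $(i,v)$-admissible $E$. Note that the empty set is never legal. Write the points of $D_m^k$ as $(t,\omega)$, with $t\in D_{m-1}^k$ and $\omega\in A_m^k$. We let $(t,\omega)\in Z_m$ if and only if $t\in Z_{m-1}$ and
$$F_m(\omega^{-i})\text{ is legal for }t^{-i}\ \Longrightarrow\ t^i[m']\in F_m(\omega^{-i}).\tag{3.2}$$

**Lemma 3.3.** *Let $m\ge1$, let $j$ be a player, and let $u=(v,\alpha)$ with $v\in D_{m-1}^{k-1}$ and $\alpha\in A_m^{k-1}$.*

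(i) *The set $Z_m^j(u)$ is thick.*

(ii) *$Z_m^j(u)[\rho]=Z_{m-1}^j(v)[\rho]$ for $\rho=\rho_j(m-1)$.*

(iii) *Let $E$ be $(j,v)$-admissible. If $j=i(m)$, assume also that $F_m(\alpha)=E[m']$. Then each word of $E$ has at least $\varepsilon_mM_m$ children in $Z_m^j(u)$. Any set formed by choosing at least $\varepsilon_mM_m$ of these children for each word of $E$ is $(j,u)$-admissible.*

*Proof.* By induction, $Z_{m-1}^j(v)$ is thick. This is trivial when $m=1$. Put $i=i(m)$.

Suppose that $j\ne i$. When $\omega^{-j}=\alpha$ is fixed and $\omega^j$ varies, $\omega^{-i}$ runs through a line. On this line $F_m$ takes the value $\emptyset$ at least $M_m/(2N_m)\ge\varepsilon_mM_m$ times, and for these digits (3.2) holds automatically. Thus every word of $Z_{m-1}^j(v)$ has at least $\varepsilon_mM_m$ children in $Z_m^j(u)$. In particular, $Z_m^j(u)[m-1]=Z_{m-1}^j(v)$. Since $\rho_j(m)=\rho_j(m-1)\le m-1$, all three assertions follow.

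Suppose that $j=i$, and put $P=F_m(\alpha)$. If $P$ is not legal for $v$, then $Z_m^i(u)=Z_{m-1}^i(v)\times A_m$. So (i) and (ii) hold, and (iii) does not apply.

Otherwise $P=E[m']$ for an $(i,v)$-admissible $E$, and
$$Z_m^i(u)=\{w\in Z_{m-1}^i(v): w[m']\in P\}\times A_m .$$
The truncation of this set to depth $m'$ is the thick set $P$, and each word of $P$ keeps all its descendants in $Z_{m-1}^i(v)$. This gives (i). Since $\rho\le m'$, we have $P[\rho]=E[\rho]=Z_{m-1}^i(v)[\rho]$, which gives (ii). Finally, all children of words of $E$ belong to $Z_m^i(u)$. A set chosen as in (iii) is thick and has truncation $P$ at depth $m'=\rho_i(m)$, so it is admissible. □

We now define the compact set
$$Z:=\{\mathbf x\in C^k : \mathbf x[m]\in Z_m\text{ for all }m\}.$$
Fix $u\in C^{k-1}$. The compact sets $\{y\in C: y[n]\in Z_n^j(u[n])\}$ decrease to $Z^j(u)$. By Lemma 3.3(ii), they have the same truncation to depth $\rho_j(m)$ for all $n\ge m$. Compactness then gives
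$$Z^j(u)[\rho]=Z_m^j(u[m])[\rho]\qquad(\rho\le\rho_j(m)).\tag{3.3}$$
Consequently, each $Z^j(u)$ is thick. Moreover, if $u[m]=\tilde u[m]$, then $Z^j(u)$ and $Z^j(\tilde u)$ are at Hausdorff distance at most $\sqrt d\,r_{\rho_j(m)}$. Hence $Z$ is a regular constraint.

The next lemma shows that every admissible set occurs as the truncation of a section.

**Lemma 3.4.** *If $u\in D_m^{k-1}$ and $E$ is $(j,u)$-admissible, then $u$ has an extension $\bar u\in C^{k-1}$ such that $Z^j(\bar u)[m]=E$.*

*Proof.* Put $u_m=u$ and $E_m=E$. For $n>m$, let $u_n=(u_{n-1},\alpha)$, where $\alpha$ satisfies $F_n(\alpha)=E_{n-1}[n']$ if $j=i(n)$ and is arbitrary otherwise. This is possible because $F_n$ is onto. Let $E_n$ consist of all children of words of $E_{n-1}$ that lie in $Z_n^j(u_n)$. By Lemma 3.3(iii), $E_n$ is $(j,u_n)$-admissible and $E_n[m]=E$.

Let $\bar u$ be the common extension of the $u_n$, and take $n$ with $\rho_j(n)\ge m$. By (3.3) and admissibility,
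$$Z^j(\bar u)[m]=Z_n^j(u_n)[m]=E_n[m]=E.\qquad\square$$

### 3.3. An intersection principle

Call $S\subseteq Z_m$ a *$j$-blocker* if, for every $u\in D_m^{k-1}$ and every $(j,u)$-admissible $E$, it contains a point $(w|u)$ with $w\in E$.

**Proposition 3.1.** *For each $s\ge1$, let $B_s\subseteq D_s^k$ have density at most $\varepsilon_s$. Call $t\in D_m^k$ clean if $t[s]\notin B_s$ for $1\le s\le m$. If $S_j\subseteq Z_m$ is a $j$-blocker for each $j$, then the clean points of $S_1\cap\dots\cap S_k$ have density at least $\eta_m$ in $D_m^k$.*

*Proof.* For $m=0$, every blocker is the one-point set $Z_0$. Let $m\ge1$ and assume the assertion for $m-1$. We drop the index $m$ from $A_m,M_m,N_m,F_m,\mathcal P_m,\varepsilon_m,\kappa_m$, and put $i=i(m)$.

We first produce blockers in $Z_{m-1}$. For $\alpha\in A^{k-1}$, regarded as a value of $\omega^{-j}$, let $T_j(\alpha)$ be the set of $t\in Z_{m-1}$ such that
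$$\bigl|\{a\in A : (t,(a|\alpha))\in Z_m\setminus S_j\}\bigr|<\varepsilon M .$$
When $j=i$, we also require that $(t,(a|\alpha))\in Z_m$ for all $a\in A$.

Let $E$ be $(j,v)$-admissible, where $v\in D_{m-1}^{k-1}$. If $j=i$, assume that $E[m']=F(\alpha)$. In that case (3.2) shows that the additional requirement holds at $t=(w|v)$ for every $w\in E$.

We claim that $(w|v)\in T_j(\alpha)$ for some $w\in E$. Otherwise each $w\in E$ has at least $\varepsilon M$ children in $Z_m^j(v,\alpha)$ whose profiles lie outside $S_j$. By Lemma 3.3(iii), these children form an admissible set, which contradicts the assumption that $S_j$ is a blocker.

The claim has two consequences:

(a) for $j\ne i$, each $T_j(\alpha)$ is a $j$-blocker in $Z_{m-1}$;

(b) if $F(\alpha_P)=P$ for each $P\in\mathcal P$, then $\bigcup_{P}T_i(\alpha_P)$ is an $i$-blocker in $Z_{m-1}$.

For $\omega\in A^k$, let $\varphi(\omega)$ be the density in $D_{m-1}^k$ of the clean points of $\bigcap_jT_j(\omega^{-j})$. Fix $\omega^i=a$, and classify the points $\omega^{-i}\in A^{k-1}$ according to the tuple $(T_j(\omega^{-j}))_{j\ne i}$. There are at most $\kappa$ classes. Each class is a cylinder intersection, because $T_j(\omega^{-j})$ does not depend on $\omega^j$.

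Let $\Gamma$ be a class, and suppose that $\alpha_P\in\Gamma\cap F^{-1}(P)$ for each $P\in\mathcal P$. The sets $T_j$ with $j\ne i$ are the same at all the points $(a|\alpha_P)$. So (a), (b) and the induction hypothesis give
$$\sum_{P\in\mathcal P}\varphi(a|\alpha_P)\ge\eta_{m-1}.$$
By Lemma 2.1(ii), $\Gamma$ contains at least $|\Gamma|/N-M^{k-1}/(2N\kappa)$ disjoint systems $(\alpha_P)$ of this kind. Summing over these systems and over the classes, we obtain
$$\sum_{\alpha\in A^{k-1}}\varphi(a|\alpha)\ge\eta_{m-1}\frac{M^{k-1}}{2N}=2\eta_mM^{k-1}.$$
This holds for every $a\in A$. Hence the set
$$G:=\Bigl\{(t,\omega): t\text{ is clean and } t\in\bigcap_jT_j(\omega^{-j})\Bigr\}$$
has density at least $2\eta_m$ in $D_m^k$.

The additional requirement in the definition of $T_i$ gives $G\subseteq Z_m$. For fixed $t$ and $\omega^{-j}$, fewer than $\varepsilon M$ digits $\omega^j$ therefore give a point of $G\setminus S_j$. So each $G\setminus S_j$ has density at most $\varepsilon$. After removing these $k$ sets and $B_m$ from $G$, we are left with clean points of $\bigcap_jS_j$ of density at least $2\eta_m-(k+1)\varepsilon=\eta_m$. □

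*Proof of Theorem 3.1.* We have seen that $Z$ is regular and that each $Z^j(u)$ is closed and thick. Since $\varepsilon_mM_m\ge2$, these sets have no isolated points, so they are Cantor sets. Lemma 3.2 now gives (i).

For (ii), Lemma 3.4 and $j$-completeness show that $S_j[m]$ is a $j$-blocker for every $m$. Take any sets $B_m\subseteq D_m^k$ of density at most $\beta_m$, and note that $\beta_m\le\varepsilon_m$. By Proposition 3.1, the set $\bigcap_j(S_j[m])$ contains a clean point for every $m$. Truncations of such points are again such points.

König's lemma therefore gives $\mathbf x\in C^k$ with $\mathbf x[m]\in S_j[m]\setminus B_m$ for all $j$ and all $m\ge1$. Since each $S_j$ is closed, $\mathbf x\in\bigcap_jS_j$. Thus $\bigcap_jS_j$ is not sparse, and Lemma 3.2 with $p=k$ gives (ii). The last assertion is (ii) applied to the best-reply sets. □

**Corollary 3.1.** *There are a Cantor set $C\subseteq I$ and a regular constraint $Z\subseteq C^k$ such that $Z^j(u)$ is a Cantor set of Hausdorff dimension $d$ for all $j$ and all $u\in C^{k-1}$, and the set of equilibria has Hausdorff dimension $kd$ for all continuous costs.*

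*Proof.* Apply Theorem 3.1 to a gauge that equals $r^d\log(1/r)$ for small $r$. □

## 4. SECTIONS OF POSITIVE MEASURE

In this section, we show that the condition on $h$ in Theorem 3.1 cannot be weakened. We begin with two players.

**Proposition 4.2.** *Let $Z\subseteq I^2$ be a regular constraint. Suppose that each section $Z^1(y)$ has at least two points and each section $Z^2(x)$ has positive Lebesgue measure. Then there is a continuous $f:I^2\to\mathbb R$ such that, for all $(x,y)\in Z$,*
$$\min_{Z^1(y)}f(\cdot,y)=0\qquad\text{and}\qquad\max_{Z^2(x)}f(x,\cdot)\ge3 .$$

*Proof.* Let $X$ and $Y$ be the projections of $Z$. Call a closed set $S\subseteq Z$ a *selector* if $S^1(y)$ is nonempty for all $y\in Y$ and is a singleton for almost all $y\in Y$.

For $a\in\mathbb R^d$, the set
$$\Pi_a:=\{(x,y)\in Z: |x-a|=\operatorname{dist}(a,Z^1(y))\}$$
is closed by regularity, and it is $1$-complete. For fixed $y$, the point of $Z^1(y)$ nearest to $a$ is unique whenever the Lipschitz function $\operatorname{dist}(\cdot,Z^1(y))$ is differentiable at $a$, hence for almost every $a$. The pairs $(a,y)$ with two nearest points form an $F_\sigma$ set. By Fubini's theorem, $\Pi_a$ is a selector for almost every $a$.

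For a selector $S$, put
$$\Lambda(S):=\{x\in X:\lambda(S^2(x))>0\},\qquad \Delta(S):=\{x\in X: S^2(x)=Z^2(x)\}.$$
The sets $S^2(x)$ are pairwise disjoint outside one null set, so $\Lambda(S)$ is countable. The set $\Delta(S)$ is closed by regularity and is contained in $\Lambda(S)$. Thus $\Delta(S)$ is countable and compact.

*Claim.* If $x_0\in\Delta(S)$, there is a selector $\widetilde S$ with $\Delta(\widetilde S)\subseteq\Delta(S)\setminus\{x_0\}$.

Only countably many points are isolated in some $Z^2(x)$ with $x\in\Lambda(S)$. Since $\lambda(Z^2(x_0))>0$, we can choose $y_0\in Z^2(x_0)$ that is not one of them and satisfies $S^1(y_0)=\{x_0\}$. Take $x_1\in Z^1(y_0)\setminus\{x_0\}$, so that $(x_1,y_0)\notin S$.

There is a point $y_1\ne y_0$ in $Z^2(x_1)\setminus S^2(x_1)$. If $x_1\notin\Lambda(S)$, this follows from $\lambda(Z^2(x_1))>0$. If $x_1\in\Lambda(S)$, it follows because $S$ is closed and $y_0$ is not isolated in $Z^2(x_1)$. By regularity, there is then $0<\delta<|x_0-x_1|$ such that
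$$x\in X,\ |x-x_1|<\delta\ \Longrightarrow\ |y-y_0|>\delta\text{ for some }y\in Z^2(x)\setminus S^2(x).\tag{4.4}$$

Choose $a$ with $|a-x_1|<\delta/3$ such that $\Pi_a$ is a selector. Choose an open ball $V$ about $y_0$, of radius less than $\delta$, such that $\operatorname{dist}(x_1,Z^1(y))<\delta/3$ for all $y\in Y\cap\overline V$. If $(x,y)\in\Pi_a$ and $y\in\overline V$, then
$$|x-x_1|\le\operatorname{dist}(x_1,Z^1(y))+2|a-x_1|<\delta.\tag{4.5}$$
Since $\lambda(\partial V)=0$, the set
$$\widetilde S:=\bigl(S\setminus(I\times V)\bigr)\cup\bigl(\Pi_a\cap(I\times\overline V)\bigr)$$
is a selector. Let $x\in\Delta(\widetilde S)$. By (4.4), we have $|x-x_1|\ge\delta$, so (4.5) gives $Z^2(x)=\widetilde S^2(x)=S^2(x)\setminus V$. It follows that $x\in\Delta(S)$. Also $x\ne x_0$, since $y_0\in Z^2(x_0)\cap V$. This proves the claim.

Suppose now that $\Delta(S)\ne\emptyset$ for every selector $S$. A nonempty countable compact set has a last nonempty Cantor–Bendixson derivative, of some order $\xi$, and this derivative has a finite number $n$ of points. Choose $S$ for which the pair $(\xi,n)$ of $\Delta(S)$ is lexicographically least. Applying the claim to a point $x_0$ of the last derivative gives a selector with a smaller pair, which is a contradiction.

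Hence $\Delta(S)=\emptyset$ for some selector $S$. The function $\operatorname{dist}(\cdot,S)$ has minimum $0$ on each section of player $1$. Its maximum over $\{x\}\times Z^2(x)$ is a positive continuous function of $x\in X$, so it is bounded away from $0$. A suitable multiple of $\operatorname{dist}(\cdot,S)$ is the required $f$. □

**Theorem 4.2.** *Let $Z\subseteq I^k$ be a regular constraint such that*

(a) *each section of player $1$ has at least two points,*

(b) *each section of player $2$ has positive Lebesgue measure,*

(c) *no section of a player $j\ge3$ lies in a finite union of affine hyperplanes of $\mathbb R^d$.*

*Then there are polynomial costs for which no equilibrium exists.*

For $d=1$, condition (c) says only that these sections are infinite.

*Proof.* We first find continuous costs with no equilibrium. If $k=2$, take $c^1=f=-c^2$, with $f$ from Proposition 4.2.

Let $k\ge3$, and let $W$ be the projection of $Z$ to the coordinates $w=(x^3,\dots,x^k)$. For $w\in W$, the slice $\{(x^1,x^2):(x^1,x^2,w)\in Z\}$ is regular, and Proposition 4.2 gives a function $f_w$. Consider the inequalities
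$$\min_{Z^1(\mathbf x^{-1})}f_w(\cdot,x^2)<1,\qquad \max_{Z^2(\mathbf x^{-2})}f_w(x^1,\cdot)>2.\tag{4.6}$$
The set of $\mathbf x\in Z$ at which one of them fails is compact, and its projection to $W$ omits $w$. So (4.6) holds whenever $(x^3,\dots,x^k)$ lies in a certain neighborhood of $w$.

By the Lebesgue number lemma, there is $n$ with the following property. For each open cube $Q$ of the grid of mesh $1/n$ that meets $W$, one of the functions $f_w$, which we call $f_Q$, satisfies (4.6) at all $\mathbf x\in Z$ with $(x^3,\dots,x^k)\in Q$.

For $y\in I$, put $\gamma(y):=\min_{l\le d}\operatorname{dist}(y_l,\tfrac1n\mathbb Z)$. Define
$$c^1(\mathbf x):=\gamma(x^3)\cdots\gamma(x^k)\,f_Q(x^1,x^2)$$
if $(x^3,\dots,x^k)$ lies in such a cube $Q$, and $c^1(\mathbf x):=0$ otherwise. This function is continuous, because the product vanishes on the boundaries of the cubes. Put $c^2:=-c^1$, and $c^j(\mathbf x):=-\gamma(x^j)$ for $j\ge3$.

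Suppose that $\mathbf x$ is an equilibrium. By (c), $\gamma(x^j)>0$ for all $j\ge3$, so $(x^3,\dots,x^k)$ lies in one of the cubes $Q$. Then $f_Q(x^1,x^2)$ equals both the minimum and the maximum in (4.6), which is impossible.

Finally, $\max_j(c^j-v^j)$ is continuous and positive on $Z$, so it is at least $3\sigma$ for some $\sigma>0$. Changing each cost uniformly by at most $\sigma$ changes this function by at most $2\sigma$. The Weierstrass theorem therefore gives polynomial costs with no equilibrium. □

Combining the two theorems gives the exact threshold.

**Corollary 4.2.** *Let $k\ge2$, $d\ge1$, and let $h$ be a gauge. There is a regular solvable constraint $Z\subseteq I^k$ all of whose sections have positive $\mathcal H^h$-measure if and only if $h(r)/r^d\to\infty$ as $r\to0$.*

*Proof.* Sufficiency follows from Theorem 3.1. If $\liminf_{r\to0}h(r)/r^d<\infty$, then covering $I$ by small equal cubes shows that $\mathcal H^h(I)<\infty$. By translation invariance, $\mathcal H^h$ is a constant multiple of $\lambda$ on Borel sets. Sections of positive $\mathcal H^h$-measure then have positive Lebesgue measure, and Theorem 4.2 applies. □

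Theorem 4.2 also shows that not even one player can be favored. If all sections of a regular solvable constraint have Hausdorff dimension greater than $d-1$, then *every* player has a section of Lebesgue measure zero.

## 5. DICTATED GENERALIZED NASH EQUILIBRIUM PROBLEMS

We now return to the model of [4]. A dictator prescribes a map $\mathbf K:\mathbf X\to2^{\mathbf X}$ on $\mathbf X=\prod_jX^j$. At a profile $\mathbf x$, player $j$ may choose from
$$K^j(\mathbf x):=\{y\in X^j:(y|\mathbf x^{-j})\in\mathbf K(\mathbf x)\}.$$
A *solution* is a profile $\mathbf x\in\mathbf K(\mathbf x)$ at which each $x^j$ minimizes $c^j(\cdot|\mathbf x^{-j})$ over $K^j(\mathbf x)$.

The feasibility graph is reflexive if $\mathbf x\in\mathbf K(\mathbf x)$ for all $\mathbf x$. It is transitive if $\mathbf y\in\mathbf K(\mathbf x)$ implies $\mathbf K(\mathbf y)\subseteq\mathbf K(\mathbf x)$. It has the (OSC) property if $\mathbf x\in\bigcap_n\mathbf K(\mathbf x_n)\subseteq\mathbf K(\mathbf x)$ whenever $\mathbf x_n\to\mathbf x$ and $\mathbf x_n\in\mathbf K(\mathbf x_{n-1})$ for all $n$.

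Shared constraints arise in every reflexive and transitive graph for which $\mathbf K$ is compact-valued. Indeed, Zorn's lemma gives a minimal value $Z=\mathbf K(\mathbf q)$, and then $\mathbf K(\mathbf x)=Z$ for all $\mathbf x\in Z$. The next result gives such a graph for which the separability assumption of [4, Theorem 5.5] can be dropped when the costs are continuous.

**Theorem 5.3.** *There are a Cantor set $C\subseteq[0,1]^d$ and a compact-valued map $\mathbf K$ on $\mathbf X=C^k$ such that*

(i) *the feasibility graph is reflexive and transitive and has the (OSC) property,*

(ii) *$K^j(\mathbf x)$ has Hausdorff dimension $d$ for every $j$ and every $\mathbf x\in\mathbf X$,*

(iii) *for all continuous costs on $\mathbf X$, the set of solutions has Hausdorff dimension $kd$.*

*Proof.* Take $C$ and $Z$ from Corollary 3.1, and put $\mathbf K(\mathbf x):=Z\cup\{\mathbf x\}$. Reflexivity and transitivity are clear. A sequence with $\mathbf x_n\in\mathbf K(\mathbf x_{n-1})$ is either constant or eventually in the closed set $Z$, and the inclusions in (OSC) hold in both cases.

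Since $K^j(\mathbf x)=Z^j(\mathbf x^{-j})\cup\{x^j\}$, we obtain (ii). Continuous costs on $\mathbf X$ extend continuously to $I^k$, and every equilibrium in $Z$ is a solution. This gives (iii). □

We end with two elementary examples. They show that the phenomenon is absent from finite games, but already appears on a circle when the players have at most two options.

**Example 5.1.** Let $Z$ be finite, and suppose that all sections of players $1$ and $2$ have at least two points. Form the bipartite graph whose vertices are the pairs $(j,\mathbf x^{-j})$, for $j=1,2$, and in which each $\mathbf x\in Z$ is an edge joining $(1,\mathbf x^{-1})$ to $(2,\mathbf x^{-2})$. All degrees are at least two, so Hall's theorem assigns distinct incident edges to the vertices. Let $c^j$ be $0$ on the edges assigned to the vertices of player $j$, and $1$ on the other edges. No profile is a best reply for both players, so $Z$ is not solvable.

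**Example 5.2.** Let $k=2$ and $d=1$, and let $Z$ be a circle in the unit square. This constraint is regular. Each best-reply set is closed and, together with one of its mirror images, covers the circle. It therefore has at least half of the total length. If the two best-reply sets were disjoint, connectedness would force them to omit an open arc, which is impossible by their lengths. Hence $Z$ is solvable.

## CONCLUDING REMARKS

A compact shared constraint with continuous sections can guarantee a pure equilibrium for all continuous costs while every section has infinite $\mathcal H^h$-measure, for any prescribed gauge with $h(r)/r^d\to\infty$. It cannot do so when every section has positive Lebesgue measure.

The constraints constructed here are totally disconnected, and their scales decrease extremely fast. We do not know whether Corollary 3.1 remains true when $Z^j(u)$ must be nonempty and of dimension $d$ for every $u$ in the whole cube $I^{k-1}$. We also do not know whether regularity can be dropped from Theorem 4.2.
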